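# Filtering Flows with Bottlenecks: A Cube-Root Approximation That Is Nearly Optimal under Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bad Flow Filtering, one removes a minimum-weight set of undesirable flows from a network so that the desirable flows can reach their largest total value. For networks in which each desirable flow has a bottleneck, Polevoy, Trajanovski, Grosso and de Laat gave a $b(k+1)$-approximation. Here a desirable flow meets at most $k$ others, and each of its edges carries at most $b$ undesirable flows. For the same problem, we give a deterministic polynomial algorithm with ratio
$$O\big(\min\{k+1,\ m^{1/3}\log^{5/3}m\}\cdot\min\{b,\ \log n\}\big),$$
where $m$ is the number of desirable flows and $n=|E|+m$. This is $\tilde O(n^{1/3})$, however many undesirable flows there are. Assuming the randomized Exponential Time Hypothesis, no polynomial algorithm achieves the ratio $n^{1/3-\epsilon}$ or $(k+1)^{1-\epsilon}$ for any fixed $\epsilon>0$. The lower bound allows the number of undesirable flows to be superpolynomial in $n$.

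**Keywords:** flow filtering, approximation, MMSA, knapsack-cover inequalities, agreement testing, ETH

## 1 Introduction

During a denial of service attack, hostile flows occupy bandwidth that legitimate flows need. An operator can filter them, but each filtered flow has a price. Polevoy, Trajanovski, Grosso and de Laat [15] asked for the cheapest set of *bad* flows whose removal helps the *good* flows as much as removing all of them would. They studied the case, called BBFF, in which each good flow has a bottleneck.

Their main result is a $b(k+1)$-approximation, where $k$ bounds the number of other good flows that a good flow meets and $b$ bounds the number of bad flows on any of its edges. They also showed that the ratio $2^{\log^{1-o(1)}n}$ is NP-hard to achieve, where $n$ counts the edges and the good flows. These bounds are far apart. Moreover, the upper bound grows with the size of the attack, which the attacker chooses.

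*Example 1.* Let $k+1$ good flows end in a common edge of capacity 1. Before it, each of them crosses its own edge of capacity $b$, filled by $b$ bad flows of value and weight 1. Filtering any one bad flow is optimal, yet the ratio $b(k+1)$ permits filtering all of them. The network has $k+2$ edges, whatever $b$ is.

We determine the best exponent of $n$ in the approximation ratio, assuming the randomized Exponential Time Hypothesis (ETH). Section 2 recalls the model, and Section 2.1 collects the covering tools we need. Section 3 shows that randomized ETH excludes the ratios $n^{1/3-\epsilon}$ and $(k+1)^{1-\epsilon}$. Section 4 gives an unconditional algorithm whose ratio is both $O((k+1)\log n)$ and $O(n^{1/3}\log^{8/3}n)$, for arbitrary rational capacities, values and weights. Section 5 lists the remaining questions.

Our lower bound has a larger factor than that of [15], but also a stronger assumption, so neither implies the other. As in [15], $n$ does not count the bad flows, while running time is measured against the whole input.

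### 1.1 Related Work

We know of no earlier improvement on $b(k+1)$ for BBFF. The follow-up [16] deletes edges instead of filtering flows.

The hardness in [15] comes from Minimum Monotone Satisfying Assignment (MMSA) of depth 3 [9], which is equivalent to Red-Blue Set Cover [3]. The algorithm closest to ours is that of Chlamtáč, Makarychev and Vakilian [6]. They approximate MMSA of depth 4 within $\tilde O(N^{1/3})$, where $N$ counts gates and variables. For Red-Blue Set Cover, they also prove hardness with exponent $1/4$ under an average-case conjecture. We borrow from them the conditioning on one element of the optimum, the use of a lifted linear program, and the trade-off that produces a cube root. Their theorem does not cover BBFF, whose constraints are numerical sums that must be met in full. It also counts the variables, which correspond to the bad flows.

We use the knapsack-cover inequalities and the rounding-or-separating method of Carr et al. [4]; see also [13]. An, Singh and Svensson [1] obtain separating inequalities from an auxiliary program that depends on the current point, as we do. Our greedy analysis follows that of submodular cover [18].

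Our reduction starts from the random sets of clauses that Dinur and Manurangsi [8] used for 2-CSPs with large alphabets. Manurangsi [14] studied agreement among several such sets and a subsequent alphabet reduction. Our instances have the form of MinLabel [5], whose relation to depth-4 MMSA is discussed in [11]. The tight exponent needs an analysis in which the solution may use almost as many labels per set as there are hash values. For this we use the expansion of maximally dense subgraphs, a method developed by Tomon [17] for rainbow subdivisions.

## 2 Model

We use the model of [15]. A directed network has an edge set $E$ with capacities $c(e)$. Each flow $f$ follows a fixed path with a nonempty edge set $P(f)$, and two flows *intersect* if they share an edge. The good flows form the set $GF$ and the bad flows form $BF$. A bad flow has a value $v(f)\ge0$ and a weight $w(f)\ge0$.

Let $B(e)$ be the set of bad flows through $e$. After filtering $S\subseteq BF$, the residual capacity of $e$ is
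$$r_S(e)=c(e)-\sum_{f\in B(e)\setminus S}v(f).$$
The input satisfies $r_\emptyset(e)\ge0$. All data are rational, and we scale capacities and values to be integers.

**Definition 1** *A set $S\subseteq BF$ is* feasible *if the maximum total value of the good flows under the capacities $r_S$ equals that under $c$.* Bad Flow Filtering (BFF) *asks for a feasible set of minimum weight. We denote this weight by* OPT.

**Definition 2** *A set $Q(g)\subseteq P(g)$ is a* bottleneck *of a good flow $g$ if two conditions hold. First, all good flows that intersect $g$ contain $Q(g)$. Second, for each $S\subseteq BF$ and each edge $i$ that $g$ shares with another good flow, some $e\in Q(g)$ has $r_S(e)\le r_S(i)$. In* BBFF, *each good flow has a bottleneck. In its special case* UIBFF, *each good flow shares the same set of edges with all the other good flows it intersects.*

**Definition 3** *Let $m=|GF|$ and $n=|E|+m$. Let $k$ be the maximum number of other good flows that a good flow intersects, and let $b$ be the maximum of $|B(e)|$ over the edges of good flows.*

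We assume $b\ge1$, since otherwise nothing needs filtering. We write $\log$ for $\log_2$, read as at least 1 in asymptotic bounds.

We first restate feasibility. A *requirement* $K$ consists of an integer target $T_K$ and a set of *members* $g$, each with a nonempty edge set $P(g)$. The *level* of $g$ is $\lambda_S(g)=\min_{e\in P(g)}r_S(e)$. The set $S$ *meets* $K$ if $\sum_{g\in K}\lambda_S(g)\ge T_K$.

**Observation 1** *From a BBFF instance one can compute, in polynomial time, requirements such that $S$ is feasible if and only if it meets them all. Each has at most $k+1$ members, there are at most $2m$ members in total, and their edges lie on good flows.*

*Proof.* If $g$ intersects another good flow, then $Q(g)$ is nonempty and lies on all good flows that intersect $g$. So the good flows split into classes, and two flows intersect exactly when they are in the same class.

Let $C_K$ be the set of edges common to the flows of a class $K$. It is nonempty and contains their bottlenecks. After filtering $S$, the largest total value of $K$ is
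$$\min\Big\{\min_{e\in C_K}r_S(e),\ \sum_{g\in K}\lambda_S(g)\Big\}.$$
This is clearly an upper bound. To attain it, split it among the flows so that $g$ gets at most $\lambda_S(g)$. This respects the edges used by one good flow. An edge used by several has residual capacity at least $\min_{e\in C_K}r_S(e)$ by Definition 2, so it is respected too.

Let $T_K$ be the displayed value for $S=BF$. Different classes share no edges, so $S$ is feasible exactly when each class attains its $T_K$. This gives two requirements with target $T_K$. One has the flows of $K$ as members, and the other has a single member with edge set $C_K$. ■

### 2.1 Fractional Covering

The tools in this section are variants of known ones [4, 13, 18]. We prove the forms we need.

For $u\in\mathbb R_{\ge0}^{BF}$, put $w(u)=\sum_fw(f)u_f$. Given a member $g$, an integer $t$ and $y\ge0$, write $u\succeq y\cdot(g,t)$ if
$$\sum_{f\in B(e)\setminus X}\min\{v(f),D\}\,u_f\ \ge\ Dy\tag{1}$$
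for all $e\in P(g)$ and all $X\subseteq BF$ with $D:=t-r_X(e)>0$. When $y=1$, we say that $u$ *supports* $(g,t)$.

Support is preserved when $u$ grows or $t$ decreases. The indicator vector $1_S$ supports $(g,\lambda_S(g))$. Every $u$ supports $(g,0)$. No $u$ supports $(g,\lambda_{BF}(g)+1)$, as $X=BF$ shows.

**Lemma 1.** *Given $u,y,g,t$, in polynomial time one can either find a violated inequality (1) or certify that $2u\succeq y\cdot(g,t)$.*

*Proof.* The case $y=0$ is trivial. Otherwise, let $u'=2u/y$ and $X=\{f:u'_f\ge1\}$. Check (1) for this $X$ and each $e\in P(g)$. We show that if no check fails, then $u'$ supports $(g,t)$.

Fix $e$ and $X'$ with $D'=t-r_{X'}(e)>0$. Put $D=t-r_X(e)$ and $D''=t-r_{X\cup X'}(e)$, and consider only flows in $B(e)$. The flows in $X\setminus X'$ have total value $D'-D''$. Hence they contribute at least $\min\{D',D'-D''\}$ to $\sum_{f\notin X'}\min\{v(f),D'\}u'_f$. This suffices if $D''\le0$.

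Otherwise, $D\ge D''>0$. The flows in $X'\setminus X$ have total value $D-D''$ and satisfy $u'_f<1$. The checked inequality therefore gives
$$\sum_{f\notin X\cup X'}\min\{v(f),D\}u'_f\ge2D-(D-D'')\ge D.$$
Since $\min\{v,D'\}\ge\min\{v,D''\}\ge(D''/D)\min\{v,D\}$, these flows contribute the missing $D''$. ■

**Lemma 2.** *Consider a list of objects $\pi$ with nonnegative costs, and $J\ge1$ nonnegative monotone functions $\Gamma_j$ on sets of objects, computable in polynomial time. Suppose that numbers $\mu_\pi\ge0$ satisfy $\sum_\pi\mu_\pi\,\mathrm{cost}(\pi)\le C$ and*
$$\sum_\pi\mu_\pi\min\{1,\ \Gamma_j(Y\cup\{\pi\})-\Gamma_j(Y)\}\ge1\quad\text{whenever }\Gamma_j(Y)<1.$$
*Then in polynomial time one can find a set $Y$ of cost at most $2C(1+\ln2J)$ with $\Gamma_j(Y)\ge1$ for all $j$.*

*Proof.* Call $j$ open if $\Gamma_j(Y)<1$, and let $\Psi=\sum_{j\text{ open}}(2-\Gamma_j(Y))$. Let $d_\pi$ be the decrease of $\Psi$ caused by adding $\pi$. It is at least the sum of the displayed minima over the open $j$. Hence $\sum_\pi\mu_\pi d_\pi\ge\Psi/2$.

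So while $\Psi>0$, some $\pi$ has $d_\pi>0$ and cost at most $2Cd_\pi/\Psi$. Starting from $Y=\emptyset$, repeatedly add an object with $d_\pi>0$ that minimizes $\mathrm{cost}(\pi)/d_\pi$. A nonzero $\Psi$ lies in $(1,2J]$. The ratios $d_\pi/\Psi$ thus sum to at most $\ln2J$ before the last step, and the last step adds 1. ■

**Lemma 3.** *If $u$ supports $(g,t_g)$ for each member $g$, then in polynomial time one can find $S$ with $\lambda_S(g)\ge t_g$ for all $g$ and $w(S)=O(\min\{b,\log n\})\,w(u)$.*

*Proof.* For an edge $e$ of some member, let $t_e=\max\{t_g:e\in P(g)\}$. We construct two solutions and take the lighter one.

First, $X=\{f:u_f\ge1/b\}$ weighs at most $b\,w(u)$. If $D=t_e-r_X(e)$ were positive, the left side of (1) would be less than $D$. So $X$ attains all the levels.

Second, take $X=\{f:u_f\ge1/2\}$, which weighs at most $2w(u)$. For each edge with $D_e=t_e-r_X(e)>0$ and each $Y\subseteq BF\setminus X$, put
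$$\Gamma_e(Y)=\sum_{f\in Y\cap B(e)}\min\{v(f),D_e\}/D_e.$$
Let $\mu_f=2u_f<1$ for $f\notin X$. By (1), the sum in Lemma 2 is at least $2-\Gamma_e(Y)$. That lemma gives a set $Y$ of weight $O(\log n)\,w(u)$ such that $X\cup Y$ attains all the levels. ■

Finally, we use the ellipsoid method in the following form.

**Theorem 1 (Ellipsoid method [10, Section 6.4]).** *Let $\mathcal F$ be a system of linear inequalities in $\nu$ variables, each of encoding length at most $L$. Suppose that a routine, given a rational point, either accepts it or returns an inequality of $\mathcal F$ that it violates. Then, with time and number of calls polynomial in $\nu$ and $L$, one finds an accepted point or an infeasible subsystem of $\mathcal F$.*

This is the nonemptiness algorithm of [10], stopped at the first acceptance. Until then, the routine acts as a separation oracle both for $\mathcal F$ and for the subsystem of the returned inequalities.

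## 3 Hardness

*Randomized ETH* states that no bounded-error randomized algorithm decides the satisfiability of 3-CNF formulas with $s$ clauses in time $2^{o(s)}$. By the sparsification lemma [12], this follows from the usual formulation in terms of variables.

**Theorem 2.** *Assume randomized ETH and fix $\epsilon>0$. No polynomial algorithm, even a randomized one, approximates UIBFF within $n^{1/3-\epsilon}$, or within $(k+1)^{1-\epsilon}\log^{O(1)}n$. This holds even when all bad flows have value and weight 1. The same bounds therefore hold for BBFF.*

We reduce from the quasi-linear PCP theorem [2, 7], as stated in [8, Theorem 6]. There are constants $\eta,\Delta,c_0>0$ and a polynomial reduction that maps a 3-CNF formula with $s$ clauses to a 3-CNF formula $\varphi$ with $O(s\log^{c_0}s)$ clauses, such that:

- each variable occurs in at most $\Delta$ clauses of $\varphi$;
- if the input is satisfiable, so is $\varphi$;
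- otherwise, each assignment violates at least an $\eta$ fraction of the clauses of $\varphi$.

By taking disjoint copies, we assume that $\varphi$ has at least $s$ clauses. Call its clauses and the variables occurring in them *items*, and let $I$ be their number. Then $s\le I=O(s\log^{c_0}s)$, and at least $I/4$ items are clauses. Throughout, $s$ is sufficiently large.

**Parameters.** We may assume that $1/\epsilon$ is an integer and at least 2. Put $d=2/\epsilon$ and $\delta=\epsilon/4$. Let $q$ be a power of two with $s^d\le q<2s^d$, so that $q^\epsilon\ge s^2$. Let $\gamma=\Theta(\log^{-c_0-1}s)$ be a power of $1/2$. Define
$$\sigma=1+\lceil\log_{1+\delta}(2\ln q)\rceil,\qquad t(x)=\lceil2\gamma^{-x}\ln I\rceil,\qquad t_1=t(1),\qquad t_2=t(2d\sigma).$$
Then $\sigma=O(\log\log s)$, $t_1=\log^{O(1)}s$, and $t_2=2^{O((\log\log s)^2)}=s^{o(1)}$.

**Labels.** Fix $d$ directions in the plane $\mathbb F_q^2$. By a *line* we mean one of the $dq$ lines in these directions. Each of the $q^2$ points lies on $d$ lines, and two lines share at most one point.

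Each line *marks* each item independently with probability $\gamma$. Let $V_\ell$ consist of the variables marked by $\ell$ and the variables of the clauses marked by $\ell$. A *label on $\ell$* is an assignment to $V_\ell$ that satisfies the clauses marked by $\ell$. Labels on different lines are different objects, and $\ell(a)$ denotes the line of a label $a$.

For a point $p$, let $V_p=\bigcap_{\ell\ni p}V_\ell$. Independently for each $p$, choose a uniformly random function $h_p:\{0,1\}^{V_p}\to\mathbb F_q$. For a label $a$ on a line through $p$, write $h_p(a)=h_p(a|_{V_p})$.

**The network.** Each label $a$ becomes a bad flow of value and weight 1. It visits the points $p$ of $\ell(a)$ in a fixed order, and at $p$ it crosses an edge $e_{p,h_p(a),\ell(a)}$, called a *gate*. We create only the gates that some bad flow crosses. Gates have pairwise disjoint endpoints, and the capacity of a gate is the number of bad flows through it.

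To route the bad flows, give each line $q+1$ new nodes, numbered from 0. For each gate of its $i$th point, add connecting edges from node $i-1$ to the gate and from the gate to node $i$.

Each point $p$ also gets a new edge $e_p$ of capacity 1. For each $x\in\mathbb F_q$ such that all $d$ gates $e_{p,x,\ell}$ with $\ell\ni p$ exist, create a good flow $g_{p,x}$. It crosses these gates and then $e_p$, using connecting edges of its own. All connecting edges have capacity $|BF|$. If some point has no good flow, the reduction answers "unsatisfiable".

Two good flows of the same point share exactly $e_p$, and good flows of different points share nothing. So this is a UIBFF instance with
$$n=O(q^3),\qquad k+1\le q.$$
Before filtering, the bad flows saturate all gates. Hence $S$ is feasible if and only if

> $(\ast)$ for each point $p$, the set $S$ contains $d$ labels, one on each line through $p$, with the same value of $h_p$.

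If $\varphi$ is satisfiable, the restrictions of a satisfying assignment to the sets $V_\ell$ satisfy $(\ast)$. In that case each point has a good flow, and $\mathrm{OPT}\le dq$.

For the other direction, we first show that equal hash values usually come from real agreement. Call a point $p$ *accidental* for a set $S$ of labels if both of the following hold:

- each line through $p$ has at most $q^{1-\epsilon}$ labels in $S$;
- $S$ contains $d$ labels as in $(\ast)$ whose restrictions to $V_p$ are pairwise distinct.

**Lemma 4.** *With probability $1-o(1)$, the following statements hold.*

*(a) Each line has $|V_\ell|\le6\gamma I=O(s/\log s)$.*

*(b) Let $x\in\{1,2d\sigma\}$, and take any $t(x)$ pairwise disjoint sets of at most $x$ lines each. For all but at most $\sqrt I$ items, one of these sets consists entirely of lines that mark the item.*

*(c) Each set of at most $q^{2-\epsilon}$ labels has fewer than $q^2/4$ accidental points.*

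*Proof.* By the Chernoff bound, a line marks more than $2\gamma I$ items with probability at most $\exp(-\gamma I/3)$. There are $s^{O(1)}$ lines, so (a) follows.

For (b), fix the sets of lines. The items fail independently, each with probability at most $(1-\gamma^x)^{t(x)}\le I^{-2}$. So at least $j=\lceil\sqrt I\rceil$ items fail with probability at most $I^jI^{-2j}\le I^{-\sqrt I}$. The number of choices of the sets is at most $(dq+1)^{x\,t(x)}=\exp(s^{o(1)})$, and a union bound applies.

For (c), fix marks satisfying (a), and fix a set $S$. Any $d$ distinct restrictions have equal hash values with probability $q^{1-d}$. So a point is accidental with probability at most $q^{(1-\epsilon)d}q^{1-d}=1/q$, independently of the other points. The probability of at least $q^2/4$ accidental points is thus at most $2^{q^2}q^{-q^2/4}\le2^{-q^2}$. By (a), there are fewer than $2^s$ labels. The number of sets $S$ is therefore at most $2^{sq^{2-\epsilon}}\le2^{q^2/s}$, and a union bound applies again. ■

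Next, we turn real agreement at many points into a good assignment.

**Lemma 5.** *Assume Lemma 4(b) holds, and let $S$ be a set of at most $q^{2-\epsilon}$ labels. Suppose that for at least $q^2/2$ points $p$, two labels of $S$ on different lines through $p$ agree on $V_p$. Then some assignment violates only $o(I)$ clauses of $\varphi$.*

*Proof.* For each such point $p$, join one such pair by an edge. We say that this edge *uses* all $d$ lines through $p$. Two lines meet at most once, and each point gives at most one edge. So we obtain a simple graph on $S$ in which the neighbors of any vertex lie on distinct lines.

*A dense subgraph.* Let $\|Y\|$ be the number of edges spanned by $Y\subseteq S$. Choose a nonempty $U$ maximizing $\|U\|/|U|^{1+\delta}$, and put $D=\|U\|/|U|$. Then
$$D\ge\frac{\|S\|}{|S|^{1+\delta}}\ge\frac{q^{\epsilon/2}}2\ge\frac s2,\qquad\|Y\|\le D|U|\Big(\frac{|Y|}{|U|}\Big)^{1+\delta}\quad\text{for }Y\subseteq U.\tag{2}$$
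From now on we work in the graph induced on $U$. Its minimum degree is at least $D$, because deleting a vertex of smaller degree would increase the maximized ratio.

*Expansion that avoids given lines.* Let $Z$ be a set of at most $D/2$ lines. The edges at a vertex $a$ belong to distinct points of $\ell(a)$, so any other line is used by at most one of them. Thus at least $D/2$ edges at $a$ use no line of $Z\setminus\{\ell(a)\}$.

Consider the walks from $a$ whose first edge uses no line of $Z\setminus\{\ell(a)\}$ and whose other edges use no line of $Z$. Let $X_j(a)$ be the set of endpoints of such walks of length between 1 and $j$. These sets are nonempty and nested, and their vertices lie on lines outside $Z$. So each vertex of $X_j(a)$ has at least $D/2$ neighbors in $X_{j+1}(a)$, which gives $\|X_{j+1}(a)\|\ge D|X_j(a)|/4$.

Put $x_j=|X_j(a)|/|U|$. By (2), $x_{j+1}^{1+\delta}\ge x_j/4$. Equivalently, $\zeta_j=\ln(1/x_j)-(\ln4)/\delta$ satisfies $\zeta_{j+1}\le\zeta_j/(1+\delta)$. As $\zeta_1\le2\ln q$, we get $\zeta_\sigma\le1$. Hence
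$$|X_\sigma(a)|>|U|/\kappa,\qquad\text{where }\kappa=3\cdot4^{1/\delta}\text{ is a constant}.\tag{3}$$

*Linked labels.* Take distinct $a,a'\in U$. Call a family of walks from $a$ to $a'$ *separate* if each has length at most $2\sigma$ and no line other than $\ell(a),\ell(a')$ is used by two of them. Call $a$ and $a'$ *linked* if they have a separate family of $t_2$ walks.

We claim that any $\kappa$ vertices include a linked pair. Suppose not. For each pair $a,a'$ among them, take a maximal separate family, and let $Z(a,a')$ be the set of lines it uses other than $\ell(a),\ell(a')$. The union $Z$ of these sets has size at most $\kappa^2d\sigma t_2=s^{o(1)}\le D/2$.

By (3), $X_\sigma(a)$ meets $X_\sigma(a')$ for one of the pairs. This gives a walk from $a$ to $a'$ of length at most $2\sigma$ that uses no line of $Z(a,a')$. Since $d>2$, it uses some line other than $\ell(a),\ell(a')$, so it is not already in the family. It can be added, which contradicts maximality and proves the claim.

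Now consider the neighbors of one vertex. They lie on distinct lines, and there are at least $s/2\ge t_1^\kappa$ of them. The Ramsey number $R(t_1,\kappa)$ is at most $\binom{t_1+\kappa-2}{\kappa-1}\le t_1^\kappa$. By the claim, there are therefore $t_1$ pairwise linked labels on distinct lines.

*Decoding.* Two linked labels $a,a'$ disagree on at most $\sqrt I$ of their common variables. To see this, apply Lemma 4(b) to the $t_2$ sets of lines used by their walks, with $\ell(a)$ and $\ell(a')$ removed. Apart from at most $\sqrt I$ exceptions, a common variable then lies in $V_\ell$ for every line $\ell$ used by one of the walks. It thus lies in $V_p$ at each edge of that walk, so its value is the same all along the walk.

Call a variable *disputed* if two of our $t_1$ labels disagree on it. Give each variable its value in any one of these labels that assigns it, or an arbitrary value if none does. A clause is satisfied if one of the $t_1$ lines marks it and it has no disputed variable. By Lemma 4(b) with $x=1$, the number of violated clauses is at most $\sqrt I+\Delta t_1^2\sqrt I=o(I)$. ■

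*Proof of Theorem 2.* Suppose that the input formula is unsatisfiable, the statements of Lemma 4 hold, and some feasible $S$ has $|S|\le q^{2-\epsilon}/4$. At most $q/4$ lines have more than $q^{1-\epsilon}$ labels in $S$, and they cover at most $q^2/4$ points. Fewer than $q^2/4$ points are accidental. At each remaining point, two of the labels in $(\ast)$ agree on $V_p$. Lemma 5 now gives an assignment that violates fewer than $\eta I/4$ clauses, a contradiction.

So satisfiable inputs give $\mathrm{OPT}\le dq$. With probability $1-o(1)$, unsatisfiable inputs are either rejected directly or give $\mathrm{OPT}>q^{2-\epsilon}/4$. We abort if Lemma 4(a) fails, so the construction, including the tables of all $h_p$, takes time $2^{O(s/\log s)}$.

A polynomial algorithm with ratio $o(q^{1-\epsilon})$ on these instances would therefore refute randomized ETH. Both $n^{1/3-\epsilon}$ and $(k+1)^{1-2\epsilon}\log^{O(1)}n$ are such ratios, and $\epsilon$ is arbitrarily small. ■

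## 4 Approximation

We now present Algorithm 1, which works with the requirements of Observation 1. It guesses a bound $W$ on OPT and searches for a fractional solution $z$ with $w(z)\le W$. A multiple of $z$ supports some level for each member. An auxiliary linear program then either shows how to complete these levels cheaply, or separates $z$ from all feasible solutions of weight at most $W$.

The multiple is governed by a parameter $\alpha$, for which we try two values. With $M=2m\lceil\log8m\rceil$, they are
$$\alpha_1=16(k+1),\qquad\alpha_2=64\big\lceil(M\lceil\log M\rceil)^{1/3}\big\rceil.$$

**Base levels.** Given $z\ge0$, find for each member $g$ an integer $\rho_g\in[0,\lambda_{BF}(g)]$ such that
$$2\alpha z\text{ supports }(g,\rho_g),\qquad\alpha z\text{ does not support }(g,\rho_g+1).\tag{4}$$
To do so, apply Lemma 1 with $u=\alpha z$ and $y=1$. It certifies at $t=0$ and finds a violation at $t=\lambda_{BF}(g)+1$. Binary search yields consecutive values of $t$ with these two outcomes.

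**Options.** A requirement $K$ is *deficient* if $R_K=T_K-\sum_{g\in K}\rho_g$ is positive. Its *options* are the pairs $o=(g,a_o)$, where $g\in K$ and the *gain* $a_o\in\{1,\frac12,\frac14,\dots\}$ is at least $1/(4|K|)$. In statements about support, $o$ stands for $(g,\rho_g+\lceil a_oR_K\rceil)$. Let $O_K$ be the set of options of $K$. There are at most $M$ options in total.

**The auxiliary program.** The program $\mathrm{LP}(z)$ has a variable $y_o\ge0$ and a vector $p^o\in\mathbb R_{\ge0}^{BF}$ for each option. It also has a vector $q^f\in\mathbb R_{\ge0}^{BF}$ for each bad flow. For all deficient $K$, options $o$ and bad flows $f$, it requires
$$\sum_{o\in O_K}a_oy_o\ge\tfrac14,\tag{5}$$
$$p^o_f\le z_f,\qquad\sum_{o\in O_K}a_op^o_f\le z_f,\qquad w(q^f)\le Wz_f,\tag{6}$$
$$p^o\succeq y_o\cdot o,\qquad q^f\succeq p^o_f\cdot o.\tag{7}$$

To read these constraints, think of a random solution. Then $y_o$ is the probability of choosing $o$, $p^o_f$ is the probability of both choosing $o$ and filtering $f$, and $q^f/z_f$ is the expected solution given that $f$ is filtered.

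A *weak solution* is nonnegative, satisfies (5) and (6), and satisfies (7) with $2p^o$ and $2q^f$ on the left-hand sides.

---

**ALGORITHM 1: LiftedFilter**

1. **If** the bad flows of weight zero form a feasible set, **return** it.
2. Let $w_{\min}$ be the least positive weight. **For** each $\alpha\in\{\alpha_1,\alpha_2\}$ and each $W=2^jw_{\min}\le2w(BF)$ with integer $j\ge0$, apply Theorem 1 with the following routine on $z\in\mathbb Q^{BF}$.
   - (a) If $z\ge0$ or $w(z)\le W$ fails, return a violated inequality.
   - (b) Compute the base levels and the options.
   - (c) Apply Lemma 6 to $\mathrm{LP}(z)$. If it gives an inequality, return that inequality.
   - (d) Otherwise, accept $z$. Turn the weak solution into a vector $u$ by Lemma 7, round $u$ by Lemma 3, and record the resulting set.
3. **Return** the lightest recorded set.

---

We first check that the auxiliary program never excludes a solution within the budget.

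**Observation 2** *Fix any integer base levels. If $S$ is feasible and $w(S)\le W$, then (5)–(7) have a solution for $z=1_S$.*

*Proof.* For a deficient $K$ and $g\in K$, put
$$\iota_g=\min\big\{1,\ \max\{0,\lambda_S(g)-\rho_g\}/R_K\big\}.$$
Since $S$ meets $K$, these numbers sum to at least 1. Those below $1/(2|K|)$ sum to at most $1/2$. Each other member has an option with gain in $(\iota_g/2,\iota_g]$, and $1_S$ supports this option because levels are integers. These gains sum to at least $1/4$.

Choose a minimal subset of these options with total gain at least $1/4$. It is either a single option or has total gain below $1/2$, so its total gain is at most 1. Let $y$ indicate the chosen options, and put $p^o=y_o1_S$ and $q^f=z_f1_S$. Then (5)–(7) hold. ■

**Lemma 6.** *In polynomial time, one can find either a weak solution of $\mathrm{LP}(z)$, or an inequality that $z$ violates and that $1_S$ satisfies for every feasible $S$ with $w(S)\le W$. The encoding length of this inequality is polynomial in that of the instance, independently of $z$.*

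*Proof.* Apply Theorem 1 to $\mathrm{LP}(z)$. Check nonnegativity, (5) and (6) directly, and check (7) by Lemma 1. An accepted point is a weak solution.

Otherwise, we get an infeasible subsystem $Ax\le A'z+a'$, where $x$ lists the variables of the program. The base levels are integers bounded by the capacities. Hence each row of $(A,A',a')$ has encoding length polynomial in the instance alone.

By Farkas' lemma, the polytope $\{\beta\ge0:\beta A=0,\ \sum_i\beta_i=1\}$ has a vertex with $\beta(A'z+a')<0$, and linear programming finds one. It has at most $\dim x+1$ nonzero entries, whose lengths are polynomial in the instance by Cramer's rule. Return the inequality $\beta(A'z'+a')\ge0$ in the unknown $z'$. By Observation 2, applied to the current base levels, it holds for each required $z'=1_S$. ■

The next lemma is the main step. Given an option, we ask which bad flows become more than $\alpha$ times as likely to be filtered. If these flows are light, we can pay for the option directly. If they are heavy, conditioning on one of them is a cheap way to obtain it.

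**Lemma 7.** *Let $z\ge0$ and $w(z)\le W$. From a weak solution of $\mathrm{LP}(z)$, one can compute in polynomial time a vector $u$ and integers $t_g$ such that $u$ supports every $(g,t_g)$ and $\sum_{g\in K}t_g\ge T_K$ for every requirement. Moreover, $w(u)\le2\alpha W$ if $\alpha=\alpha_1$, and $w(u)=O(\alpha W\log m)$ if $\alpha=\alpha_2$.*

*Proof.* Every option satisfies
$$y_o<2/\alpha.\tag{8}$$
Otherwise, $\alpha z\ge2p^o/y_o$ would support $o$, contrary to (4).

Suppose $\alpha=\alpha_1$. The gains of one member sum to less than 2, so by (8) the left side of (5) is less than $4(k+1)/\alpha=1/4$. Hence no requirement is deficient, and we take $u=2\alpha z$ and $t_g=\rho_g$.

Now suppose $\alpha=\alpha_2$. Call an option *retained* if $y_o\ge1/(16M)$. We construct *purchases* $\pi$, each with a vector $u^\pi\ge0$, a multiplier $\mu_\pi\ge0$ and shares $\xi_{o,\pi}\in[0,1]$, such that:

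1. if $\xi_{o,\pi}>0$, then $2\alpha z+u^\pi$ supports $o$;
2. $\sum_\pi\mu_\pi\xi_{o,\pi}\ge y_o$ for each retained $o$;
3. $\sum_{o\in O_K}a_o\xi_{o,\pi}\le1$ for each $K$ and $\pi$;
4. $\sum_\pi\mu_\pi w(u^\pi)\le3\alpha W$.

Shares that we do not specify are zero. For a retained option, put
$$H_o=\{f:p^o_f>\alpha y_oz_f\},\qquad h_o=\sum_{f\in H_o}w(f)p^o_f.$$
Call it *light* if $h_o\le\alpha W/M$, and *heavy* otherwise.

*Light options.* Each light $o$ gets its own purchase $\pi$. Its vector equals $2p^o/y_o$ on $H_o$ and is zero elsewhere. Set $\mu_\pi=y_o$ and $\xi_{o,\pi}=1$. Since $2\alpha z+u^\pi\ge2p^o/y_o$, property 1 holds, and properties 2 and 3 are immediate. These purchases contribute $\sum_{o\text{ light}}2h_o\le2\alpha W$ to the sum in property 4.

*Heavy options.* For each $f$ with $z_f>0$ and each power of two $\theta\in[1,M]$, create a purchase $\pi=(f,\theta)$ with
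$$u^\pi=\frac{2\theta q^f}{z_f},\qquad\mu_\pi=\frac{2M}{\alpha^2}\cdot\frac{w(f)z_f}{\theta W}.$$
By (6), $w(u^\pi)\le2\theta W$. So these purchases contribute at most $4M(1+\log M)W/\alpha^2\le\alpha W$, which proves property 4.

For a heavy $o$, let $\theta_o$ be the power of two with $1\le\alpha y_o\theta_o<2$. We have $\theta_o\ge1$ by (8), and $\theta_o<32M/\alpha\le M$ because $o$ is retained. Each $f\in H_o$ has $z_f\ge p^o_f>0$, and we set
$$\xi_{o,(f,\theta_o)}=p^o_f/z_f.$$
Property 3 follows from (6). For $f\in H_o$ we have $\theta_o/z_f\ge1/(\alpha y_oz_f)>1/p^o_f$. So the vector of $(f,\theta_o)$ dominates $2q^f/p^o_f$, which supports $o$. This is property 1. Property 2 holds because
$$\sum_\pi\mu_\pi\xi_{o,\pi}=\frac{2Mh_o}{\alpha^2\theta_oW}>\frac2{\alpha\theta_o}>y_o.$$

*Choosing purchases.* For a set $Y$ of purchases, let $a_g(Y)$ be the largest gain of an option of $g$ that has a positive share in some purchase of $Y$, or 0 if there is none. For a deficient $K$, put $\Gamma_K(Y)=\sum_{g\in K}a_g(Y)$. We verify the hypothesis of Lemma 2.

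Suppose $\Gamma_K(Y)<1$. Call an option of $g\in K$ *new* if its gain exceeds $a_g(Y)$. The other options of $K$ have total gain at most $2\Gamma_K(Y)<2$. By (8), they contribute at most $4/\alpha\le1/16$ to (5). The options that are not retained also contribute at most $1/16$. Therefore,
$$\sum_{o\in O_K\text{ new and retained}}a_oy_o\ge\tfrac18.\tag{9}$$

Fix a purchase $\pi$. The new options of $g$ with a positive share in $\pi$ have gains that are distinct powers of two in the interval $(a_g(Y),a_g(Y\cup\{\pi\})]$. As $a_g(Y)$ is zero or a power of two, these gains sum to at most twice the length of the interval. Together with property 3, this gives
$$\min\{1,\ \Gamma_K(Y\cup\{\pi\})-\Gamma_K(Y)\}\ge\tfrac12\sum_{o\in O_K\text{ new}}a_o\xi_{o,\pi}.$$
Multiply by $\mu_\pi$ and sum over $\pi$. By property 2 and (9), the result is at least $1/16$.

So Lemma 2 applies with costs $w(u^\pi)$, multipliers $16\mu_\pi$, $C=48\alpha W$ and $J\le2m$. It finds a set $Y$ of cost $O(\alpha W\log m)$ with $\Gamma_K(Y)\ge1$ for all deficient $K$.

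Take $u=2\alpha z+\sum_{\pi\in Y}u^\pi$. Set $t_g=\rho_g+\lceil a_g(Y)R_K\rceil$ for the members of each deficient $K$, and $t_g=\rho_g$ for all other members. By (4) and property 1, $u$ supports these levels, and they reach all the targets. ■

We can now prove the main result.

**Theorem 3.** *For every BBFF instance with rational data, Algorithm 1 runs in deterministic polynomial time and returns a feasible solution of weight at most*
$$O\big(\min\{k+1,\ m^{1/3}\log^{5/3}m\}\cdot\min\{b,\ \log n\}\big)\cdot\mathrm{OPT}.$$

*Proof.* A set returned at line 1 is optimal. Otherwise, $w_{\min}\le\mathrm{OPT}\le w(BF)$, so some tested $W$ satisfies $\mathrm{OPT}\le W<2\,\mathrm{OPT}$. Each recorded set is feasible by Lemmas 7 and 3 and Observation 1.

For this $W$, the indicator of an optimal solution satisfies all inequalities returned at lines 2a and 2c. They cannot form an infeasible system, so Theorem 1 reaches an accepted point for both values of $\alpha$.

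For $\alpha_1$, Lemma 7 gives $w(u)=O(k+1)\,\mathrm{OPT}$. For $\alpha_2=O(m^{1/3}\log^{2/3}m)$, it gives $w(u)=O(m^{1/3}\log^{5/3}m)\,\mathrm{OPT}$. Lemma 3 loses a further factor of $O(\min\{b,\log n\})$.

The number of values of $W$ is polynomial in the input length. By Lemma 6, the returned inequalities have polynomial length, so each application of Theorem 1 makes polynomially many calls, on points of polynomial length. Each call takes polynomial time, as there are at most $M$ options and $M+|BF|(1+\log M)$ purchases. ■

*Remark 1.* For small $b$ and $k$, the hidden constant can make this bound larger than $b(k+1)$. Running the algorithm of [15] as well and keeping the lighter solution gives both guarantees.

## 5 Conclusion

BBFF can be approximated within $O(n^{1/3}\log^{8/3}n)$ and within $O((k+1)\log n)$, regardless of the number of bad flows. Under randomized ETH, neither the exponent $1/3$ of $n$ nor the exponent 1 of $k+1$ can be lowered, even for UIBFF.

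Our hard instances place very many bad flows on a small network. The best exponent thus remains open when $b=1$, or when $|BF|$ is bounded by a fixed polynomial in $n$. It would also be interesting to replace the random choices of Section 3 by explicit ones, and to find the best ratio for BFF without bottlenecks.
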